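# The Minimax Regret of the Gambler's Ruin Bandit Problem with Arbitrary Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Gambler's Ruin Bandit Problem* (GRBP) of Akbarzadeh and Tekin, a learner repeatedly steers a random walk toward a goal $G$ and away from a dead-end $0$, using two actions of known shape. We study the problem with $K$ arms whose increments have arbitrary unknown distributions. We prove that the minimax regret over $T$ rounds is $\min\{T,\sqrt{KT}+K\log G\}$, up to a factor polylogarithmic in $KT\log G$. The model has about $2KG$ unknown parameters and rounds of unbounded length, yet the leading term is that of an ordinary $K$-armed bandit. We first show that every instance has an $\varepsilon$-optimal policy that changes arm only $\mathrm{poly}(K,\log G,1/\varepsilon)$ times. We then build a learning algorithm from such policies. Finally, we prove that no learner can avoid the additive term $K\log G$, up to a factor $\log(K\log G)$.

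## I. Introduction

In a multi-armed bandit (MAB), each round consists of one decision and one reward. With $K$ arms, the worst-case cost of learning over $T$ rounds is $\sqrt{KT}$ up to logarithmic factors [2]. In many applications, however, a reward arrives only after a long sequence of decisions.

Akbarzadeh and Tekin [1] introduced the GRBP to model such situations. In their motivating example a round is the treatment of one patient, whose health moves randomly between death and discharge. The effect of a treatment has the same distribution in every health state. They consider two treatments: one moves the state by $\pm1$, and the other ends the round. Only two policies can then be optimal, and their algorithm learns which one is, with bounded or logarithmic problem-specific regret.

Treatments may also cause slow drifts, large improvements and rare severe setbacks. We therefore keep the feature that defines the GRBP, that increments do not depend on the state, and drop every assumption on their shape. The optimal policy then has no simple form, each arm has $2G$ unknown parameters, and estimation errors accumulate over arbitrarily many pulls in one round. General results for Markov Decision Processes (MDPs) give regret polynomial in $G$.

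We determine the cost of learning in this model for all $K$, $G$ and $T$. Below, $\tilde O$ hides powers of $\log(KT\log G)$. Our results are the following.

- Every instance has an $\varepsilon$-optimal policy that changes arm $O((K\log G/\varepsilon)^6)$ times (Theorem 2).
- An algorithm that knows only $K$, $G$ and $T$ has regret $\tilde O(\sqrt{KT}+K\log G)$ on every instance (Theorem 3).
- Every learner has regret $\Omega(\min\{T,\sqrt{KT}+K\log G/\log(K\log G)\})$ on some instance (Theorem 4). In particular, no sublinear bound holds uniformly in $G$.

Section II reviews earlier work and Section III defines the problem. Section IV studies near-optimal policies. Section V presents and analyzes the algorithm, Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

### A. Gambler's Ruin Problem

Choosing among known gambles in order to reach a goal is the subject of Dubins and Savage [3]. With finitely many integer gambles and no upper goal, one obtains the solvency games of Berger et al. [4]. Guilmant et al. [5] show that the optimal policy can be unique and aperiodic, already for two arms with increments in $\{-3,\dots,1\}$. The threshold form found in [1] therefore does not extend, and we describe near-optimal policies instead.

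Krylov [6] approximates controlled diffusions by piecewise constant policies. We borrow his idea of averaging translates of a supersolution. In Lemma 1 we average with the occupation measures of the arms, which makes the comparison exact and requires no regularity.

### B. MDPs

For tabular MDPs with total reward at most one, Zhou et al. [9], improving on [8], prove a regret bound independent of the horizon. With $G$ states and $K$ actions it is of order $\sqrt{GKT}+G^8K^3$, up to logarithms. Bounds for linear mixture MDPs [10] grow at least linearly in the dimension, which here is of order $KG$.

We use three ideas from this literature: summing conditional variances along a trajectory [7], comparing counts with their values at an earlier round [8], and switching to exploration on reaching a poorly known region [9]. Our blocks are options in the sense of [11].

### C. Multi-armed Bandits

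The survival bandit problem [12] also involves ruin, but it has a single run and its objective is cumulative reward.

The closest results in technique concern monotone stochastic optimization with semi-bandit feedback [13]–[15]. Hu and Ghuge [14] obtain regret of order $\sqrt{nT}$, up to logarithms, for strongly monotone problems with $n$ variables, each probed at most once per round. In the GRBP even the fair $\pm1$ walk needs order $G^2$ pulls per round, so treating pulls as variables gives bounds polynomial in $G$.

Our optimistic distributions use the Bernstein shading of Guo et al. [16], [17], as do those of [14]. Condition (C1) below is essentially Lemma 23 of [17], and variance-sensitive estimates related to Lemma 5 appear in [14].

## III. Problem Formulation

### A. Definition of the GRBP with Arbitrary Arms

Fix integers $K\ge2$ and $G\ge2$. Arm $a\in\{1,\dots,K\}$ has a distribution $\nu_a$ on $\{-G,\dots,G\}$ with $\nu_a(\{0\})<1$.

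Each round $\rho=1,2,\dots$ starts in a state drawn independently from a distribution $q$ on $\{1,\dots,G-1\}$. In state $s$ the learner pulls an arm $a$, observes a fresh increment $\xi\sim\nu_a$, and moves to $s+\xi$. The round is *won* when the state enters $[G,\infty)$ and *lost* when it enters $(-\infty,0]$. A round that never ends counts as lost, together with all later rounds.

The model of [1] is the case of one arm supported on $\{-1,1\}$ and one supported on $\{-G,G\}$. In that case the increments can be read off the state transitions.

Let $L:=\lceil\log_2G\rceil$, and let $\mathcal W:=\{1,2,4,\dots,2^{L-1}\}$ be the powers of two below $G$. Other logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Value Functions

For $1\le g\le G$ and $s\in\mathbb Z$, let $V_g(s)$ be the supremum over policies of the probability of entering $[g,\infty)$ before $(-\infty,0]$, starting from $s$. Put $V_g:=\sum_sq(s)V_g(s)$ and $V^*:=V_G$. We use two standard facts.

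**(F1)** $V_g(s)$ is nonincreasing in $g$ and nondecreasing in $s$. For the latter, a player who starts higher can copy the arm choices of one who starts lower.

**(F2)** Suppose $f:\mathbb Z\to[0,1]$ equals $1$ on $[g,\infty)$, and $\mathbb E_{\xi\sim\nu_a}f(s+\xi)\le f(s)$ for all $a$ and $0<s<g$. Then $V_g(s)\le f(s)$ for all $s$, because $f$ of the stopped state is a supermartingale under every policy.

### C. Online Learning

The learner knows $K$, $G$ and $T$, but neither $\nu_1,\dots,\nu_K$ nor $q$. Its expected regret is
$$\mathrm{Reg}(T):=TV^*-\mathbb E[\text{number of wins in rounds }1,\dots,T].$$
Every round contributes a nonnegative amount to this quantity. Let $\mathcal R(K,G,T)$ be the infimum over learners of the supremum of $\mathrm{Reg}(T)$ over instances.

**Theorem 1.** *For all $K\ge2$, $G\ge2$ and $T\ge1$,*
$$c\min\Big\{T,\ \sqrt{KT}+\frac{KL}{\log(KL)}\Big\}\ \le\ \mathcal R(K,G,T)\ \le\ C\min\big\{T,\ \sqrt{KT}+KL\big\}\log^3(KLT).$$

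*Proof.* Combine Theorems 3 and 4 with $\mathrm{Reg}(T)\le T$. ∎

## IV. Form of a Near-Optimal Policy

In this section the distributions are known and a goal $g\le G$ is fixed. We show that little is lost by committing to one arm for long stretches.

**Definition 1.** Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent increments of arm $a$, and let $w>0$. A *block* of arm $a$ with *width* $w$ consists of the pulls up to the first $\ell$ with $|S_\ell|\ge w$. We call $\ell$ its *length* and $S_\ell$ its *outcome*. The mean length is $\tau_a(w)\in[1,\infty)$, and the distribution of the outcome is $\mu_{a,w}$.

In a state $0<s<g$, a *block policy* either plays a block whose width is a power of two not exceeding $s$, or resigns. We treat resigning as a move to $0$. The policy *succeeds* if it starts, or ends a block, in $[g,\infty)$.

Since $w\le s$, the dead-end cannot be reached before the last pull of a block. Crossings of $g$ inside a block are ignored. Hence the success probability is at most $V_g(s)$.

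For a power of two $w$, let $U_w(s)$ be the supremum of the success probability over block policies that use only width $w$. Thus $U_w(s)=1$ for $s\ge g$, and $U_w(s)=0$ for $s<\min\{w,g\}$. As in (F1), $U_w$ is nondecreasing. The first lemma shows that a head start of order $Kw$ fully compensates for the restriction to width $w$.

**Lemma 1.** *For every $s$, we have $V_g(s-2K(w-1))\le U_w(s)\le V_g(s)$.*

*Proof.* Only the first inequality remains to be shown. Write $\Gamma_af(x):=\mathbb E_{\xi\sim\nu_a}f(x+\xi)-f(x)$. Let $Z_1,\dots,Z_K$ be independent, where $Z_a$ follows the normalized occupation measure of a block of arm $a$:
$$\Pr(Z_a=z):=\frac1{\tau_a(w)}\sum_{i\ge0}\Pr(\ell>i,\ S_i=z).$$
Then $|Z_a|\le w-1$. Telescoping along the block gives
$$\tau_a(w)\,\mathbb E[\Gamma_aU_w(x+Z_a)]=\mathbb E_{Y\sim\mu_{a,w}}U_w(x+Y)-U_w(x).\tag{1}$$
The right side is nonpositive for all $x\ge w$. For $x<g$ this holds because the block is an available move, and for $x\ge g$ because $U_w(x)=1$.

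Define
$$f(s):=\mathbb E\,U_w\big(s+K(w-1)+Z_1+\dots+Z_K\big).$$
Then $f=1$ on $[g,\infty)$. Fix $a$ and $s\ge1$. Since $\Gamma_a$ commutes with translations,
$$\Gamma_af(s)=\mathbb E[\Gamma_aU_w(X+Z_a)],\qquad X:=s+K(w-1)+\sum_{a'\ne a}Z_{a'}.$$
Here $X\ge w$ and $X$ is independent of $Z_a$, so (1) gives $\Gamma_af(s)\le0$. By (F2) and monotonicity, $V_g(s)\le f(s)\le U_w(s+2K(w-1))$ for all $s$. ∎

The next lemma shows that a small set of states can be left quickly at little cost. A *cell* is a half-open interval of length $w/2$.

**Lemma 2.** *Let $\mathcal S\subseteq[w,g)$ be a set of states covered by $n\ge1$ cells, and let $0<\kappa<1$. From every $s$, some block policy of width $w$ stops at a state $s'\notin\mathcal S$ after at most $4n^3/\kappa$ blocks in expectation, with*
$$\mathbb E\,U_w(s')\ge U_w(s)-(n+1)\kappa.$$

*Proof.* Ignore the goal for the moment, and say that the walk *dies* when a block ends below $w$. For an integer $x\ge w$, let $p(x)$ be the supremum of the probability that, starting from $x$, some block ends in $[x+w/2,\infty)$ before the walk dies. Let $x_0$ be the least $x$ with $p(x)>1-\kappa$, or $\infty$ if there is none. Call a block *upward* if its outcome is positive.

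*A counting bound.* Suppose that a policy starts all its blocks in a fixed union of $n$ cells, and stops at the latest after an upward block started in $[x_0,\infty)$. We claim that it plays at most $n(n/\kappa+1)$ blocks in expectation.

Let a block start at $x<x_0$ in a cell $I$. Any upward block started in $I$ ends above $x+w/2$. Hence, with conditional probability at least $\kappa$, no upward block is started in $I$ from this time on. The number of upward blocks started in $I$ below $x_0$ therefore has mean at most $1/\kappa$.

Now split the sequence of blocks after each upward block started below $x_0$. In expectation there are at most $n/\kappa+1$ pieces. Within a piece, successive starting states decrease by at least $w$, so they lie in different cells. Each piece thus has at most $n$ blocks, which proves the claim.

*First stage.* Follow a policy with success probability at least $U_w(s)-\kappa$ until the state is outside $\mathcal S\cap[w,x_0)$. The counting bound applies. The expected value of $U_w$ at the end of this stage is at least $U_w(s)-\kappa$.

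*Second stage.* If $x_0=\infty$ we are done. Otherwise fix a policy $\varphi$ that gains at least $w/2$ from $x_0$, before dying, with probability greater than $1-\kappa$.

While the current state $x$ is in $\mathcal S$, and hence $x\ge x_0$, make an *attempt*: run $\varphi$ on a copy of the walk shifted down by $x-x_0$. The attempt ends when the copy achieves its gain, the copy dies, or the true state leaves $\mathcal S$. If the copy dies, resign.

Successive attempts start at least $w/2$ higher, so there are at most $n$ of them. The counting bound applies to the shifted copy in each attempt.

Let $y$ be the state at the end of an attempt begun at $x$. Let $P$ be the conditional probability, at that time, that $\varphi$ achieves its gain when run to its end. Continuing $\varphi$ from $y$ leads to $[x,\infty)$ with probability at least $P$. Since $U_w$ is nondecreasing, $U_w(y)\ge P\,U_w(x)$. Taking expectations gives $\mathbb E\,U_w(y)\ge U_w(x)-\kappa$.

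The two stages together lose at most $(n+1)\kappa$. They use at most $(n+1)n(n/\kappa+1)\le4n^3/\kappa$ blocks in expectation. ∎

Let $B_{g,h}(s)$ be the largest success probability among block policies that play at most $h$ blocks.

**Theorem 2.** *If $0<\varepsilon\le1$ and $H\ge\lceil32KL/\varepsilon\rceil^6$, then $B_{g,H}(s)\ge V_g(s)-\varepsilon$ for all $s$ and all $g\le G$.*

*Proof.* Put $\eta:=\varepsilon/(4L)$, $n:=\lceil8K/\eta\rceil=\lceil32KL/\varepsilon\rceil$ and $\kappa:=\eta/(n+1)$. For each power of two $w<g$, consider the states at which doubling the width is costly:
$$\mathcal S_w:=\{s:U_w(s)>U_{2w}(s)+\eta\}\subseteq[w,g).$$
By Lemma 1, every $s\in\mathcal S_w$ satisfies $V_g(s)-V_g(s-4Kw)>\eta$.

Cover $\mathcal S_w$ greedily from the left by disjoint intervals $[s_i,s_i+4Kw)$ with $s_i\in\mathcal S_w$. By (F1), $V_g(s_i)>i\eta$, so there are fewer than $1/\eta$ intervals. Thus $n$ cells cover $\mathcal S_w$.

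Apply Lemma 2 to $\mathcal S_1,\mathcal S_2,\mathcal S_4,\dots$ in turn. The application with width $w$ leads from a state $x$ to a state $x'\notin\mathcal S_w$ with
$$\mathbb E\,U_{2w}(x')\ge\mathbb E\,U_w(x')-\eta\ge U_w(x)-2\eta.$$
There are at most $L$ applications. At the start, $U_1(s)=V_g(s)$ by Lemma 1. At the end $2w\ge g$, so $U_{2w}$ is the indicator of $[g,\infty)$. The combined policy therefore succeeds with probability at least $V_g(s)-\varepsilon/2$.

Its expected number of blocks is at most $4Ln^3/\kappa\le32L^2n^4/\varepsilon$. By Markov's inequality, it plays more than $n^6$ blocks with probability at most $\varepsilon/2$. Stopping it after $n^6$ blocks proves the theorem. ∎

## V. An Online Learning Algorithm and Its Regret Analysis

Theorem 2 replaces rounds of unbounded length by rounds of $H$ blocks, and $H$ will enter the regret only through its logarithm. However, there are $KL$ kinds of blocks, and a separate count for each would lead to a term $\sqrt{KLT}$. To avoid this, the algorithm estimates all widths of an arm from the same observations, and it aims at a goal that grows with its knowledge.

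### A. Optimistic Blocks with Interim Goals

We call the algorithm OBIG. Its parameters are
$$H:=(32KLT)^6,\qquad N:=HT,\qquad\lambda:=\log N\le37\log(KLT).$$
The following quantities are computed at the start of each round and stay fixed during it.

**Records.** The *record* of arm $a$ lists, in order, all its increments observed in earlier rounds. Its length is $n_a$. The *spread* of a list is the largest absolute value of a sum of consecutive entries, and is $0$ for the empty list. Let $R_a$ be the spread of the record of $a$.

**Interim goal.** Let $a^\circ$ minimize $R_a$, and let $z$ be the least element of $\{1,2,4,\dots\}$ exceeding $R_{a^\circ}$. Set $g:=z$ if $z\le G/2$, and $g:=G$ otherwise. The value $g_\rho$ used in round $\rho$ is nondecreasing in $\rho$, and
$$g\ge2\ \Longrightarrow\ R_a\ge g/4\ \text{ for every }a.\tag{2}$$

**Optimistic distributions.** For each $a$ and each $w\in\mathcal W$, cut the record of $a$ into consecutive blocks of width $w$, starting from its first entry. This is done regardless of how the pulls were actually played.

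Let $m=m_{a,w}$ be the number of complete blocks, capped at $N$. Let $\hat F(y)$ be the fraction of the first $m$ outcomes that are at least $y$, and put $\beta:=\min\{1,7\lambda/m\}$. If $m=0$, put $\hat F\equiv1$ and $\beta=1$. For $y\le2G$ define
$$\bar F(y):=\max\big\{p\in[0,1]:\ p\le\hat F(y)+\sqrt{\beta p(1-p)}+\beta\big\},$$
and let $\bar F(y):=0$ for $y>2G$. This function is nonincreasing and equals $1$ for $y\le-2G$. It is therefore the tail function of a distribution $\bar\mu_{a,w}$.

**Planning.** For every $h\ge0$, let $Q_h(s):=0$ for $s\le0$ and $Q_h(s):=1$ for $s\ge g$. For $0<s<g$, let $Q_0(s):=0$ and
$$Q_h(s):=\max_{a,\ w\in\mathcal W,\ w\le s}\ \mathbb E_{Y\sim\bar\mu_{a,w}}Q_{h-1}(s+Y).\tag{3}$$
By induction, every $Q_h$ is nondecreasing.

**Algorithm 1 (OBIG, one round).**

1. Compute $a^\circ$, $g$ and $Q_0,\dots,Q_H$. Observe the initial state $s$ and set $h:=H$.
2. While $0<s<g$ and $h\ge1$: play a block $(a,w)$ attaining the maximum in (3), update $s$, and decrease $h$ by one.
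3. If the round is not over, pull $a^\circ$ until it is.
4. Append all observed increments to the records.

Every round ends almost surely. Apart from reading the records, planning takes a number of arithmetic operations polynomial in $K$, $G$ and $T$.

A block in step 2 is *interrupted* if the round is won before the block is complete. This can happen only when $g=G$, since otherwise $s+w<2g\le G$.

### B. Regret Analysis

We begin with two properties of block lengths that hold for every distribution.

**Lemma 3.** *For every arm $a$ and every $w>0$:*

*(i) $\tau_a(2w)\le32\,\tau_a(w)$.*

*(ii) If $\ell$ is a bounded stopping time of the increments, then the first $\ell$ increments have spread at least $w$ with probability at most $32\,\mathbb E\ell/\tau_a(w)$.*

*Proof.* (i) Cut an infinite sequence of increments into blocks of width $w$, and group the blocks in fours. The outcomes in a group have a common sign with probability at least $1/8$. By the end of the first such group, two partial sums differ by at least $4w$, so one of them has absolute value at least $2w$. By Wald's identity, the expected time of that end is at most $8\cdot4\tau_a(w)$.

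(ii) Let $p>0$ be the probability in question. Apply the stopping rule repeatedly until it produces a segment of spread at least $w$. This takes $\mathbb E\ell/p$ pulls in expectation, and by then some partial sum has absolute value at least $w/2$. Hence $\mathbb E\ell/p\ge\tau_a(w/2)\ge\tau_a(w)/32$. ∎

Write $F(y):=\mu_{a,w}([y,\infty))$. Call round $\rho$ *clean* if the following hold at the start of each of the rounds $1,\dots,\rho$, for all $a$ and all $w\in\mathcal W$.

- **(C1)** $|\hat F(y)-F(y)|\le\sqrt{\beta F(y)(1-F(y))}+\beta$ for all $y$.
- **(C2)** Either $m=N$, or $n_a\le1040\,\tau_a(w)(m+\lambda)$.
- **(C3)** If $R_a\ge w/4$, then $\tau_a(w)\le Nn_a$.

Whether a round is clean is determined before it starts.

**Lemma 4.** *With probability at least $1-1/T$, all rounds are clean.*

*Proof.* We may regard the record of $a$ as a prefix of an infinite i.i.d. sequence with distribution $\nu_a$. Fix $(a,w)$ and write $\tau=\tau_a(w)$.

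For (C1), represent the i.i.d. block outcomes $Y_i$ by uniform variables $u_i$, so that $Y_i\ge y$ exactly when $u_i\le F(y)$. Apply Bernstein's inequality (see the Appendix) with $x=3\lambda$ to the fraction of $u_1,\dots,u_m$ lying in $[0,p]$. Do this for all $m\le N$ and all $p=j/m$ with $0<j<m$. The total failure probability is at most $2N^2e^{-3\lambda}=2/N$.

The fraction is monotone in $p$, and $p(1-p)$ is $1$-Lipschitz. So for every $p\in[0,1]$ the deviation is at most
$$\sqrt{6\lambda p(1-p)/m}+(3\lambda+1+\sqrt{6\lambda})/m.$$
This gives (C1) when $\beta<1$. When $\beta=1$ the condition is trivial.

For (C2), divide the sequence into pieces of $\lceil64\tau\rceil$ entries. By Lemma 3(i) and Markov's inequality, each piece independently has, with probability at least $1/2$, an initial segment whose sum has absolute value at least $2w$. Such a piece contains the end of a block of width $w$.

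By Hoeffding's inequality, the first $8(m+\lceil\lambda\rceil)$ pieces contain more than $m$ block ends, except with probability $e^{-m}/N$. These probabilities sum over $m\ge0$ to at most $2/N$. Outside the exceptional events, a record with exactly $m$ complete blocks has length at most $8(m+\lceil\lambda\rceil)\cdot65\tau\le1040\,\tau(m+\lambda)$.

If (C3) fails, the first $\lfloor\tau/N\rfloor$ entries have spread at least $w/4$. By Lemma 3, this has probability at most $32\tau/(N\tau_a(w/4))\le32^3/N$.

A union bound over $(a,w)$ gives failure probability at most $KL(4+32^3)/N\le1/T$. ∎

**Lemma 5.** *Consider a clean round and a pair $(a,w)$. Let $f:\mathbb Z\to[0,1]$ be nondecreasing, let $u\in[0,1]$, and put $\sigma^2:=\mathbb E_{\mu_{a,w}}(f-u)^2$. Then*
$$0\le\mathbb E_{\bar\mu_{a,w}}f-\mathbb E_{\mu_{a,w}}f\le12\sigma\sqrt{\beta\lambda}+13\beta.\tag{4}$$
*Moreover, $Q_H(s)\ge V_g(s)-1/T$ for every $s$.*

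*Proof.* By (C1), $\delta:=\bar F(y)-F(y)\ge0$. The definition of $\bar F$, condition (C1) and the Lipschitz property of $p(1-p)$ give $\delta\le2\sqrt{\beta F(1-F)}+\sqrt{\beta\delta}+2\beta$. Since $\sqrt{\beta\delta}\le(\beta+\delta)/2$,
$$0\le\bar F-F\le4\sqrt{\beta F(1-F)}+5\beta.\tag{5}$$

The set $\{f>t\}$ is an upper half-line, the empty set or $\mathbb Z$. Its probability $p$ under $\mu_{a,w}$ satisfies $p(1-p)\le P(|t-u|)$, where $P(x):=\mu_{a,w}(|f-u|\ge x)$. Integrating (5) over $t\in[0,1]$ shows that the difference in (4) is nonnegative and at most
$$8\sqrt\beta\int_0^1\sqrt{P(x)}\,dx+5\beta.$$
If $\sigma=0$ the integral vanishes. Otherwise split it at $\sigma$ and $\sigma/\sqrt\beta$.

- The first part is at most $\sigma$.
- The second is at most $\frac\sigma2\sqrt{\log(1/\beta)}$, by Cauchy–Schwarz and $\int_0^\infty xP(x)\,dx=\sigma^2/2$.
- The third is at most $\sqrt\beta$, because $P(x)\le\sigma^2/x^2\le\beta$ there.

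Since $\beta\ge1/N$, we have $\log(1/\beta)\le\lambda$, and (4) follows.

The functions $B_{g,h}$ satisfy (3) with $\mu$ in place of $\bar\mu$. The first inequality in (4) and the monotonicity of $Q_{h-1}$ give $Q_h\ge B_{g,h}$ by induction. Now apply Theorem 2 with $\varepsilon=1/T$. ∎

From here on, "block" means a block played in step 2 of a clean round. Suppose that block $(a,w)$ starts in state $s$ with $h$ blocks left, and ends or is interrupted in state $s'$. Put $\tau:=\tau_a(w)$, $W:=Q_h(s)$ and $W':=Q_{h-1}(s')$.

Let $\ell'$ be the number of pulls made in the block, capped at $\lceil\tau\rceil$. The *charge* of the block is
$$\chi:=\frac{\ell'}{n_a+\tau}\le2.$$
Let $\mathbb E'$ and $\Pr'$ denote conditioning on the history at the start of the block, and define
$$d:=(W-\mathbb E'W')^+,\qquad v:=\mathbb E'(W'-W)^2,\qquad\alpha:={\Pr}'(\text{interruption}),\qquad\psi:=\mathbb E'\chi+1/N.$$

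**Lemma 6.** *We have $d\le C\lambda\sqrt{(v+\alpha)\psi}+C\lambda^2\psi$. If $\alpha=0$, then $\mathbb E'W'\le W$.*

*Proof.* If the block is interrupted, complete it with independent unobserved increments. Its outcome $Y$ then has conditional distribution $\mu_{a,w}$.

Let $I$ be the event of interruption, and put $f(y):=Q_{h-1}(s+y)$ and $\theta:=\beta\lambda$. Then $W=\mathbb E_{\bar\mu_{a,w}}f$. Also $W'=1$ on $I$, and $W'=f(Y)$ otherwise. The last assertion now follows from (4).

With $b:=\mathbb E'[(1-f(Y))\mathbb 1_I]$ we have
$$\mathbb E'W'=\mathbb E'f(Y)+b,\qquad\mathbb E'(f(Y)-W)^2\le2v+2b.$$
Apply (4) with $u=W$, and use $12\sqrt{2b\theta}-b\le72\theta$. This gives
$$d\le17\sqrt{v\theta}+85\theta.\tag{6}$$

Put $\bar\alpha:=1-\alpha$. We claim that
$$d\le C\sqrt{(v+\alpha)\bar\alpha\theta}+C\bar\alpha\theta.\tag{7}$$
For $\alpha\le1/2$ this follows from (6). Suppose that $\alpha>1/2$ and $d>0$. Since $\mathbb E'W'\ge\alpha$, we have $d\le\bar\alpha-(1-W)$. Hence $d\le\bar\alpha$ and $1-W\le\bar\alpha$, so $v\le\bar\alpha+(1-W)^2\le2\bar\alpha$. Together with (6), this yields
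$$d\le17\sqrt{2\bar\alpha\theta}+\min\{\bar\alpha,85\theta\}\le34\sqrt{\bar\alpha\theta}\le34\sqrt{2\alpha\bar\alpha\theta},$$
which proves (7).

If the block is not interrupted, then either its first $\ell'$ increments have spread at least $w$, or $\ell'\ge\tau$. Lemma 3(ii) and Markov's inequality give $\bar\alpha\le33\,\mathbb E'\ell'/\tau$.

Finally, $\beta\le8\lambda/(m+\lambda)$. By (C2), this implies
$$\beta\le C\lambda\Big(\frac{\tau}{n_a+\tau}+\frac1N\Big).$$
Thus $\bar\alpha\theta\le C\lambda^2\psi$, and (7) gives the lemma. ∎

To sum Lemma 6, we separate the blocks into two classes. One class will have small total charge, and the other small total variance.

A block is *counted* if the earlier blocks of its round have total charge less than $1$. The counted blocks of a round have total charge at most $3$. The round is *cut* if this total is at least $1$. In a clean round that is not cut, every block is counted.

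Define the *reference round* $r(\rho)\le\rho$ as follows. If $g_\rho=G$, it is the first round whose interim goal is $G$. Otherwise it is the largest power of two not exceeding $\rho$.

A block of round $\rho$ is *early* if it and all earlier blocks of that round start below $g_{r(\rho)}$. Otherwise it is *late*. Late blocks occur only when $g_{r(\rho)}<g_\rho<G$, so they have $\alpha=0$.

Whether a block is counted, and whether it is early, are both determined when it starts. All sums over blocks below run over the counted blocks of rounds $1,\dots,T$.

**Lemma 7.** *On every trajectory,*
$$\sum_{\rm all}\chi\le12KL\lambda,\qquad\sum_{\rm early}\chi\le18K\lambda^2.$$
*In particular, at most $12KL\lambda$ rounds are cut.*

*Proof.* For $b>0$ and $u_i\ge0$, the inequality $\min\{3,x\}\le6\log(1+x)$ gives
$$\sum_i\min\Big\{3,\frac{u_i}{b+u_1+\dots+u_{i-1}}\Big\}\le6\log\Big(1+\frac1b\sum_iu_i\Big).\tag{8}$$

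Fix $(a,w)$, and let $u_\rho$ be the sum of $\ell'$ over the counted blocks $(a,w)$ of round $\rho$. In that round $n_a\ge\sum_{i<\rho}u_i$. There are at most $N$ blocks altogether, so $\sum_\rho u_\rho\le2N\tau_a(w)$. By (8) with $b=\tau_a(w)$, these blocks have total charge at most $6\log(1+2N)\le12\lambda$. Summing over $(a,w)$ gives the first bound.

Next fix an arm $a$ and a value $r$ of the reference round, and let $b$ be the value of $n_a$ in round $r$. An early block $(a,w)$ with this reference has $w<g_r$. By (2) and (C3) in round $r$, we get $\tau_a(w)\le Nb$. In particular, $b>0$ if such a block exists.

The values of $\ell'$ of all such blocks, over all widths, therefore sum to at most $2N^2b$. Their pulls are made in round $r$ or later, so they are additional to the $b$ pulls already recorded. By (8), their total charge is at most $6\log(1+2N^2)\le18\lambda$. There are at most $\log_2T+2\le\lambda$ values of $r$, which gives the second bound. ∎

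Put $D:=\mathbb E\sum_{\rm all}d$, which is at most $N$. The variance of late blocks is governed by rounds that pass an old interim goal and then miss the current one. The next lemma bounds the number of such rounds in terms of $D$ itself.

**Lemma 8.** *The following hold:*

*(i) $\mathrm{Reg}(T)\le D+CKL\lambda$.*

*(ii) $\mathbb E\sum_{\rm all}(v+\alpha)\le2T+2D$.*

*(iii) $\mathbb E\sum_{\rm late}v\le2D+CKL\lambda$.*

*Proof.* (i) Let $A_\rho$ be the event that step 2 of round $\rho$ ends in $[g_\rho,\infty)$. Define
$$\Lambda:=\sum_{\rho=1}^T\big(\mathbb EV_{g_\rho}-\Pr(A_\rho)\big),\qquad\gamma_\rho:=V_{g_\rho}-V^*.$$
By (F1), $\gamma_\rho$ is nonnegative and nonincreasing in $\rho$.

Suppose that $A_\rho$ occurs and the round is lost. Then $g_\rho=z\le G/2$, and step 3 raises the spread of $a^\circ$ from below $z$ to at least $z$. This happens at most once for each pair $(a^\circ,z)$, hence at most $KL$ times in all. Therefore
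$$\mathrm{Reg}(T)+\mathbb E\sum_\rho\gamma_\rho\le\Lambda+KL.\tag{9}$$

In a clean round with initial state $s$, let $W_{\rm start}:=Q_H(s)$. Let $W_{\rm end}$ be the value $W'$ of the last counted block, or $W_{\rm start}$ if there is no block.

By Lemma 5, $W_{\rm start}\ge V_{g_\rho}(s)-1/T$. Unless the round is cut, $W_{\rm end}=\mathbb 1_{A_\rho}$. The expected sum of $W_{\rm start}-W_{\rm end}$ over clean rounds is at most $D$. By Lemma 4, the expected number of rounds that are not clean is at most $1$. With Lemma 7 we obtain
$$\Lambda\le2+D+12KL\lambda.\tag{10}$$
Now (9) and (10) give (i).

(ii) For each block,
$$v=\mathbb E'[W'^2]-W^2+2W(W-\mathbb E'W')\le\mathbb E'[W'^2]-W^2+2d.$$
In expectation, the squares telescope to at most $1$ per round. Also, at most one block per round is interrupted. This gives (ii).

(iii) A late block has $\mathbb E'W'\le W$ by Lemma 6. Hence
$$v\le\mathbb E'(1-W')^2-(1-W)^2.$$
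The counted late blocks of a round are consecutive and include the last counted block. Their expected contribution is thus at most the expectation of $(1-W_{\rm end})^2$ on the event that one of them exists.

Let $A'_\rho$ be the event that round $\rho$ visits $[g_{r(\rho)},\infty)$. It contains $A_\rho$, and it occurs whenever there is a late block. Consequently,
$$\mathbb E\sum_{\rm late}v\le\sum_\rho\big(\Pr(A'_\rho)-\Pr(A_\rho)\big)+12KL\lambda.\tag{11}$$

The goal $g_{r(\rho)}$ is determined before the initial state of round $\rho$ is drawn, so $\Pr(A'_\rho)\le\mathbb EV_{g_{r(\rho)}}$. Moreover, either $\gamma_{r(\rho)}=0$ or $r(\rho)\ge\lceil\rho/2\rceil$. Hence
$$\sum_\rho\gamma_{r(\rho)}\le\sum_\rho\gamma_{\lceil\rho/2\rceil}\le2\sum_\rho\gamma_\rho.$$
Using (9) and $\mathrm{Reg}(T)\ge0$, we bound the sum over $\rho$ in (11) by
$$\Lambda+\mathbb E\sum_\rho(\gamma_{r(\rho)}-\gamma_\rho)\le\Lambda+\mathbb E\sum_\rho\gamma_\rho\le2\Lambda+KL.$$
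Together with (10), this proves (iii). ∎

**Theorem 3.** *On every instance, OBIG satisfies*
$$\mathrm{Reg}(T)\le C\sqrt{KT}\,\log^2(KLT)+CKL\log^3(KLT).$$

*Proof.* There are at most $N$ blocks, so Lemma 7 gives
$$\mathbb E\sum_{\rm all}\psi\le CKL\lambda,\qquad\mathbb E\sum_{\rm early}\psi\le CK\lambda^2.$$
Sum Lemma 6 over the counted blocks. Apply Cauchy–Schwarz separately to the early and the late blocks, using Lemma 8(ii) and 8(iii) respectively. This gives
$$D\le C\lambda\sqrt{(T+D)K\lambda^2}+C\lambda\sqrt{(D+KL\lambda)KL\lambda}+CKL\lambda^3.$$
Since $D$ is finite, the terms containing $\sqrt D$ can be absorbed into the left side:
$$D\le C\big(\lambda^2\sqrt{KT}+K\lambda^4+KL\lambda^3\big).$$

If $K\lambda^4\le T$, then $K\lambda^4\le\lambda^2\sqrt{KT}$, and Lemma 8(i) gives the result. Otherwise $\mathrm{Reg}(T)\le T\le\lambda^2\sqrt{KT}$. ∎

## VI. A Lower Bound on the Regret

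Although the increments do not depend on the state, they can encode a combination lock with one digit for each scale of the state space. The digit for a large scale is revealed only by a rare jump, which the learner survives to see only after opening the smaller scales.

**Theorem 4.** *For all $K\ge2$, $G\ge2$ and $T\ge1$,*
$$\mathcal R(K,G,T)\ge c\min\Big\{T,\ \sqrt{KT}+\frac{KL}{\log(KL)}\Big\}.$$

*Proof.* Arms supported on $\{-G,G\}$ form a Bernoulli MAB. Every learner has regret at least $c\min\{T,\sqrt{KT}\}$ on some Bernoulli MAB with $K$ arms [2, Theorem 5.1 and its proof]. This quantity is also at least $c\min\{T,K\}$.

Let $J$ be the largest positive integer with $(30KJ^2)^{4J}\le G$, or $J=0$ if there is none. Then $J+1\le L$, and maximality gives
$$J+1\ge\frac{\log G}{4\log(30KL^2)}\ge\frac{cL}{\log(KL)}.$$
It therefore suffices to prove a lower bound of $c\min\{T,KJ\}$ when $J\ge1$.

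*Construction.* Put $b:=30KJ^2$. Draw secret arms $a^*_1,\dots,a^*_J$ independently and uniformly. Every round starts in state $1$.

Each pull independently receives a *type* $j\in\{1,\dots,J\}$, with probability proportional to $b^{-j}$ whichever arm is pulled. A pull of type $j$ has increment
$$\xi=\begin{cases}-b^{4j-2}&\text{if the arm is not }a^*_j,\\ b^{4j}&\text{if the arm is }a^*_j\text{ and }j<J,\\ G&\text{if the arm is }a^*_J\text{ and }j=J.\end{cases}$$
For fixed secrets this is an instance of the GRBP. The type of a pull can be read from its increment.

*Good rounds.* Draw an infinite sequence of types for each round in advance. Let $t_j$ be the first position of type $j$. Let $M_j$ be the sum of $b^{4i}$ over all positions before $t_j$ whose type $i$ is less than $j$. Call the round *good* if $t_1<\dots<t_J$ and $M_j<b^{4j-2}$ for all $j$.

The expected number of positions of type $i$ before $t_j$ is $b^{j-i}$. Hence
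$$\mathbb EM_j=\sum_{i<j}b^{j+3i}\le2b^{4j-3}.$$
Also $\Pr(t_j<t_{j-1})\le1/b$. By Markov's inequality and a union bound, a round is good with probability at least $1-3J/b$.

In a good round, the state before position $t_j$ never exceeds $1+M_j\le b^{4j-2}<G$. So the round cannot be won before $t_J$, and pulling an arm other than $a^*_j$ at $t_j$ loses it.

Conversely, $t_1=1$, and for $j\ge2$ all losses before $t_j$ total at most $M_j/b^2<b^{4j-4}$. This is less than the gain from pulling $a^*_{j-1}$ at $t_{j-1}$. Thus a good round is won exactly when $a^*_j$ is pulled at $t_j$ for every $j$.

An oracle achieves this by always pulling $a^*_j$ for the least type $j$ not yet seen in the round. Hence $V^*\ge1-3J/b\ge0.9$.

*The learner.* Put $T':=\min\{T,\lceil J(K-1)/2\rceil\}\le JK$. The first $T'$ rounds are all good with probability at least $1-3KJ^2/b=0.9$. Condition on good type sequences for these rounds and on the learner's internal randomness. The secrets remain independent and uniform.

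Call the arm pulled at $t_j$ a *guess at level $j$*. Until the first correct guess at level $j$, no pull of a higher type is made, and every pull of type $j$ is a wrong guess that ends its round. The guesses that the learner would make at level $j$, as long as they are wrong, thus form a list determined by $a^*_1,\dots,a^*_{j-1}$.

Delete repetitions from this list and append the missing arms in increasing order. Let $X_j$ be the number of arms that precede $a^*_j$ in the result. Then $X_1,\dots,X_J$ are independent and uniform on $\{0,\dots,K-1\}$.

Each wrong guess costs one round, so at least $\sum_jX_j$ rounds are lost before the first win. A win within $T'$ rounds therefore requires
$$\sum_jX_j\le T'-1<J(K-1)/2.$$
By symmetry, this has probability at most $1/2$.

It follows that the learner wins none of the first $T'$ rounds with probability at least $0.45$. Averaged over the secrets, its regret in these rounds is at least $0.9T'-0.55T'=0.35T'$. Later rounds contribute nonnegative regret, so some choice of secrets gives $\mathrm{Reg}(T)\ge c\min\{T,KJ\}$. ∎

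The same construction shows that the number of blocks in Theorem 2 must grow with $G$. Take $K=2$ and alternating secrets. Any policy that wins with probability at least $1/2$ must, with probability at least $0.4$, change arm at least $J-1=\Omega(\log G/\log\log G)$ times.

## VII. Conclusion

We determined the minimax regret of the GRBP with arbitrary arms, up to a factor polylogarithmic in $KT\log G$. At this precision, learning to reach the goal costs as much as learning an ordinary $K$-armed bandit, plus about $K$ lost rounds for each binary scale of the state space. The upper bound rests on the fact that a near-optimal gambler needs to change arm only polylogarithmically many times in $G$.

Our analysis uses two features of the model: initial states are i.i.d., and the last increment of a round is observed in full. We do not know whether the same rate holds when initial states are adversarial or when the overshoot of the boundary is hidden.

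## Appendix: Concentration Inequalities

Let $\hat p$ be the mean of $m$ independent Bernoulli variables with parameter $p$, and let $x>0$. Bernstein's inequality gives
$$\Pr\Big(|\hat p-p|>\sqrt{2p(1-p)x/m}+x/m\Big)\le2e^{-x}.$$
If $p\ge1/2$, Hoeffding's inequality gives $\Pr(\hat p\le1/4)\le e^{-m/8}$.
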